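\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}

\title{Direct Advantage Estimation, One Term at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Direct Advantage Estimation (DAE) rests on a theorem of Pan, G\"urtler, Neitz and Sch\"olkopf: when the return is regressed on a discounted sum of values of a policy-centered function, the best fit is the advantage function.
We give a three-equation proof.
The terms of the sum are subtracted in chronological order, so that everything already subtracted is a baseline for the next term and drops out.
The proof needs no Lagrange multipliers, Bellman equation, variance recursion or decomposition of the return into advantages.
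It finds all minimizers, and it also proves the bootstrapped version of the theorem.
\end{abstract}

\section{Introduction}
In reinforcement learning, the advantage of an action measures how much better it is than what the policy does on average.
It is defined as a difference of two value functions, but \citet{pan2022} showed that it can be learned without either of them.
Their method, DAE, fits the return $G$ by a sum $\sum_k\gamma^kf(s_k,a_k)$ in least squares, where $f$ must have mean zero under the policy at each state.
Their main theorem says that the best $f$ is the advantage function.

The reason is easy to see in a one-state version of their motivating example.
An agent repeatedly tosses a fair coin to choose between two actions, which pay $1$ and $0$.
The tosses are independent, so the squared error splits into one piece per step, and each piece is smallest at the advantages $\pm\frac12$.

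What replaces independence when actions influence later states?
We show that the familiar fact behind policy-gradient baselines is enough, provided the terms are taken in the right order.
This note offers
\begin{itemize}
\item a short, self-contained proof of the DAE theorem, in which only one cross term has to be evaluated;
\item a proof of the bootstrapped theorem by the same calculation.
\end{itemize}
The theorems are due to \citet{pan2022}, and the tools are classical.
Our contribution is the arrangement of the argument (see Sections~\ref{sec:compare} and~\ref{sec:related}).

\section{Background}\label{sec:bkg}
The setting is that of \citet{pan2022}: a Markov decision process with finitely many states and actions, reward function $r$ and discount factor $\gamma\in[0,1)$.
Fix a policy $\pi(a|s)$ and any initial distribution, and let $(s_0,a_0,s_1,a_1,\dots)$ be the resulting trajectory.
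For a function $f$ of state-action pairs, write $f_k=f(s_k,a_k)$.
Put
\[
h_k=(s_0,a_0,\dots,a_{k-1},s_k),\qquad G_k=\sum_{j\ge k}\gamma^{j-k}r_j,\qquad G=G_0 .
\]
Thus $h_k$ is the history just before $a_k$ is drawn.
Let $Q(s,a)$ be the expected return of the process started at $(s,a)$, let $V(s)=\sum_a\pi(a|s)Q(s,a)$, and let $A=Q-V$ be the advantage function.
All random variables below are bounded.
We use two facts.

\paragraph{Baselines.}
Following \citet{pan2022}, call $f$ \emph{$\pi$-centered} if $\sum_a\pi(a|s)f(s,a)=0$ at every state, and write $F_\pi$ for the set of such functions.
By definition, $A\in F_\pi$.
Given $h_k$, the action $a_k$ has law $\pi(\cdot|s_k)$.
Hence, for $f\in F_\pi$ and any function $b$ of the history (a \emph{baseline}),
\begin{equation}\label{eq:baseline}
\E[b(h_k)f_k]=\E\Big[b(h_k)\sum_a\pi(a|s_k)f(s_k,a)\Big]=0 .
\end{equation}

\paragraph{Markov property.}
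Given $(h_k,a_k)$, the trajectory from time $k$ onward is distributed as one started at $(s_k,a_k)$. Hence
\begin{equation}\label{eq:markov}
\E[G_k\mid h_k,a_k]=Q_k .
\end{equation}

\section{Revisiting the loss}\label{sec:loss}
For an integer $t\ge0$, the DAE loss is
\[
L_t(f)=\E\Big[\Big(G-\sum_{k=0}^t\gamma^kf_k\Big)^2\Big].
\]
In the coin example, a centered function takes values $c$ and $-c$ on the actions paying $1$ and $0$.
Independence gives $L_t(f)=\text{constant}+\sum_{k=0}^t\gamma^{2k}(c-\frac12)^2$.

In general, start from $G$ and subtract $f_0,\gamma f_1,\gamma^2f_2,\dots$ in turn.
Just before $\gamma^kf_k$ is subtracted, the residual is $\gamma^kG_k$ plus a quantity determined by $h_k$.
The earlier rewards and the earlier values of $f$ therefore form a single baseline, while the later values of $f$ have not yet appeared.
Each subtraction is a one-step problem, and the formula from the example survives.

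\begin{proposition}\label{prop:loss}
There is a constant $C_t$ such that, for every $f\in F_\pi$,
\begin{equation}\label{eq:loss}
L_t(f)=C_t+\sum_{k=0}^t\gamma^{2k}\,\E\big[(f_k-A_k)^2\big].
\end{equation}
\end{proposition}
Appendix~\ref{sec:proofs} proves this and the two theorems below, using nothing beyond Section~\ref{sec:bkg}.

\section{The minimizers of Direct Advantage Estimation}\label{sec:main}
A pair $(s,a)$ is \emph{reachable within $t$} if $p(s_k{=}s,a_k{=}a)>0$ for some $0\le k\le t$.
The following is Theorem~1 of \citet{pan2022}, together with its converse.

\begin{theorem}\label{thm:main}
Let $\gamma>0$ and $t\ge0$.
A function $f\in F_\pi$ minimizes $L_t$ over $F_\pi$ if and only if $f(s,a)=A(s,a)$ for every pair $(s,a)$ reachable within $t$.
In particular, $A$ is a minimizer.
\end{theorem}

The condition $\gamma>0$ is implicit in the original proof, whose last step divides by $\sum_{k\le t}\gamma^{2k}p(s_k{=}s)$, and it cannot be dropped.
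Take two states $x,y$ and two equally likely actions, start at $x$, and let every transition lead to $y$.
Both pairs at $y$ are reachable within $1$, yet for $\gamma=0$ the loss $L_1$ does not depend on $f(y,\cdot)$.
What is true for $\gamma=0$ is the same statement with ``reachable within $0$'', and our proof gives this too.

Two further consequences can be read from Equation~\ref{eq:loss}.
(1) \emph{Function approximation}: over any subset of $F_\pi$, minimizing $L_t$ is the same as fitting $A$ in least squares with weights $\sum_{k\le t}\gamma^{2k}p(s_k{=}s,a_k{=}a)$.
(2) \emph{Whole trajectories}: by bounded convergence, Equation~\ref{eq:loss} also holds for $t=\infty$, and hence so does Theorem~\ref{thm:main}.

In practice, the return is cut off after $n\ge1$ steps and completed with a fixed target $U$, and a value estimate $v$ is fitted along with $f$.
Both $U$ and $v$ are functions of the state.
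The loss becomes
\[
L(f,v)=\E\Big[\Big(\sum_{k=0}^{n-1}\gamma^k(r_k-f_k)+\gamma^nU(s_n)-v(s_0)\Big)^2\Big].
\]
Let $Q^{(m)}(s,a)$ be the expectation of $\sum_{j<m}\gamma^jr_j+\gamma^mU(s_m)$ for the process started at $(s,a)$.
Set $V^{(m)}(s)=\sum_a\pi(a|s)Q^{(m)}(s,a)$ and $A^{(m)}=Q^{(m)}-V^{(m)}$.
Finally, let $w_k(s)=\gamma^{2k}p(s_k{=}s)$ and $W(s)=\sum_{k<n}w_k(s)$.
We recover Theorem~2 of \citet{pan2022}, again with its converse.

\begin{theorem}\label{thm:boot}
Let $\gamma>0$.
For fixed $f\in F_\pi$, a function $v$ minimizes $L(f,\cdot)$ if and only if $v(s)=V^{(n)}(s)$ whenever $p(s_0{=}s)>0$.
For fixed $v$, a function $f\in F_\pi$ minimizes $L(\cdot,v)$ over $F_\pi$ if and only if it agrees with
\[
\bar A(s,a)=\sum_{k=0}^{n-1}\frac{w_k(s)}{W(s)}A^{(n-k)}(s,a)
\]
on every pair reachable within $n-1$.
\end{theorem}

\section{Comparison with other proofs}\label{sec:compare}
Our proof evaluates one cross term, completes one square and takes a finite telescoping sum.
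We compare it with the original proof and with the routes to Theorem~\ref{thm:main} that other known results provide.

\paragraph{Lagrange multipliers.}
\citet{pan2022} introduce a multiplier for each state and differentiate in each coordinate of $f$.
They rewrite the derivatives as conditional expectations, solve for the multipliers and substitute them back.
They then cancel the terms before and after each time step, and repeat the whole calculation for the bootstrapped loss.
We need no optimality conditions, and there are no later terms to cancel.

\paragraph{Variance recursion.}
One can specialize Theorem~1 of \citet{jiang2016} to on-policy data and unroll it.
That recursion runs backward in time, so each step carries an estimator containing all the later values of $f$.
One must show that this estimator is unbiased, use the Bellman equation, and track the variance due to states, actions and rewards.
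One must then pass from variances to second moments, and from a finite horizon to the infinite return.
Running forward removes these steps.

\paragraph{Orthogonality.}
\citet{pan2024} decompose the return as $G=V(s_0)+\sum_{k\ge0}\gamma^k(A_k+B_k)$, where, in our normalization, $B_k=r_k+\gamma V(s_{k+1})-Q_k$.
To obtain Equation~\ref{eq:loss} from this, one proves the decomposition and uses the Bellman equation to center $B_k$.
One then checks that each $A_k-f_k$ is orthogonal to every other term of the resulting infinite series for the residual.
We never introduce $B_k$, since the randomness of the transitions stays inside $C_t$.
The route closest to ours is to expand the whole square in $L_t$ as a double sum, and to evaluate $\E[Gf_k]$ and $\E[f_jf_k]$ separately.
Putting past rewards and past values of $f$ into one baseline merges these two evaluations and avoids the double sum.

\section{Related work}\label{sec:related}
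Equation~\ref{eq:baseline} is the argument by which baselines leave policy gradients unbiased \citep{williams1992}, with $f$ in place of the score function.
Telescoping second moments is a standard device for square-integrable martingales \citep[Chapter~12]{williams1991}.
Centered approximations of the advantage appear as the compatible features of \citet{sutton2000}, and the episodic Natural Actor-Critic \citep{peters2005} regresses the return on their discounted sum.

We do not claim Equation~\ref{eq:loss} as a new identity.
On-policy, the doubly robust estimator of \citet{jiang2016} is $\sum_k\gamma^k(r_k-f_k)$ with $f=\hat Q-\hat V$, so their variance formula contains a finite-horizon form of it.
\citet{cheng2020} use such sums as control variates for policy gradients.
For that setting, \citet{pan2026abc} prove a cross-time orthogonality lemma and a covariance identity analogous to Equation~\ref{eq:loss}.
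DAE itself was extended to off-policy data by \citet{pan2024}, and analyzed as a control variate regression by \citet{pan2026var}.

\section{Conclusions and future directions}
Once the terms of the DAE loss are subtracted in chronological order, both theorems of \citet{pan2022} follow from the baseline identity and the Markov property.
The argument has two limits.
(1) It is on-policy, because Equation~\ref{eq:baseline} needs $f$ to be centered under the sampling policy.
(2) It concerns the expected loss.
In a finite sample the baseline terms do not vanish, and bounding them would be a natural start for an error analysis.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:loss}}
\begin{proof}
Let $R_k=G-\sum_{j<k}\gamma^jf_j$.
Both $R_k-\gamma^kG_k=\sum_{j<k}\gamma^j(r_j-f_j)$ and $Q_k-A_k=V(s_k)$ are functions of $h_k$.
Applying Equations~\ref{eq:baseline}, \ref{eq:markov} and~\ref{eq:baseline}, in that order, gives
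\begin{equation}\label{eq:cross}
\E[R_kf_k]=\gamma^k\E[G_kf_k]=\gamma^k\E[Q_kf_k]=\gamma^k\E[A_kf_k].
\end{equation}
Squaring $R_{k+1}=R_k-\gamma^kf_k$ therefore gives
\begin{equation}\label{eq:step}
\E[R_{k+1}^2]-\E[R_k^2]=\gamma^{2k}\,\E[f_k^2-2A_kf_k]=\gamma^{2k}\,\E[(f_k-A_k)^2-A_k^2].
\end{equation}
Sum over $k=0,\dots,t$. Since $R_0=G$ and $\E[R_{t+1}^2]=L_t(f)$,
\[
L_t(f)=\underbrace{\E[G^2]-\sum_{k=0}^t\gamma^{2k}\E[A_k^2]}_{C_t}+\sum_{k=0}^t\gamma^{2k}\,\E[(f_k-A_k)^2].\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
The sum in Equation~\ref{eq:loss} is nonnegative and vanishes at $A\in F_\pi$, so the minimizers are exactly the $f\in F_\pi$ for which it vanishes.
For $\gamma>0$, this means that $f_k=A_k$ almost surely for all $k\le t$, that is, $f=A$ on every pair reachable within $t$.
(For $\gamma=0$, only the term $k=0$ is present.)
\end{proof}

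\subsection{Proof of Theorem~\ref{thm:boot}}
\begin{proof}
For $0\le k\le n$, let
\[
Y_k=\sum_{j=k}^{n-1}\gamma^{j-k}r_j+\gamma^{n-k}U(s_n),\qquad
R_k=Y_0-v(s_0)-\sum_{j<k}\gamma^jf_j .
\]
As before, $R_k-\gamma^kY_k$ is a function of $h_k$.
For $k<n$, the Markov property gives $\E[Y_k\mid h_k,a_k]=Q^{(n-k)}_k$.
Equations~\ref{eq:cross} and~\ref{eq:step} thus hold with $Y_k,Q^{(n-k)},A^{(n-k)}$ in place of $G_k,Q,A$.
Summing over $k<n$ gives
\[
L(f,v)=\E[R_n^2]=\E\big[(Y_0-v(s_0))^2\big]+\sum_{k=0}^{n-1}\gamma^{2k}\,\E\big[f_k^2-2A^{(n-k)}_kf_k\big].
\]
The first term does not involve $f$, and the second does not involve $v$.

Since $\E[Y_0\mid s_0]=V^{(n)}(s_0)$, the first term is a constant plus $\E[(v(s_0)-V^{(n)}(s_0))^2]$.
This proves the claim about $v$.

Set $\bar A(s,\cdot)=0$ where $W(s)=0$.
Then $\bar A\in F_\pi$, because each $A^{(m)}$ is centered and the weights depend only on the state.
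Using $\gamma^{2k}p(s_k{=}s,a_k{=}a)=w_k(s)\pi(a|s)$, the second term equals
\[
\sum_{s,a}W(s)\pi(a|s)\Big(\big(f(s,a)-\bar A(s,a)\big)^2-\bar A(s,a)^2\Big).
\]
The weight $W(s)\pi(a|s)$ is positive exactly on the pairs reachable within $n-1$.
This proves the claim about $f$.
\end{proof}

\end{document}
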